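\documentclass[12pt]{article}
\usepackage{amsmath, amssymb, amsthm, bm, enumerate, mathtools}
\usepackage[round]{natbib}
\usepackage[margin = 1in]{geometry}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\ATEM}{\mathrm{ATEM}}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\title{A Direct Approach to Identification in Difference-in-Differences \\
with General Treatment Patterns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
For difference-in-differences designs with arbitrary treatment paths, \citet{yanagi} shows that the average treatment effect for movers equals an outcome regression estimand, an inverse probability weighting estimand, and a doubly robust estimand.
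The last remains valid when one of its two working models is wrong.
We prove these statements together, under the original assumptions, with no auxiliary lemma.
The untreated outcome trend is handled as if it were a misspecified regression adjustment, so the cancellation that gives double robustness also gives identification.
The customary first stage, which identifies the effect at each covariate value and then averages, is not needed.
\end{abstract}

\section{Introduction} \label{sec:introduction}

Difference-in-differences (DiD) designs use the outcome changes of untreated units to remove the time trend from the outcome changes of treated units.
When units may enter and leave treatment, and may do so at different intensities, the treatment paths are too numerous to study one at a time.
\citet{yanagi} therefore compresses each path into an \textit{effective treatment}, a notion due to \citet{manski}, and targets the average treatment effect for \textit{movers} (ATEM).
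His central theorem says that, under conditional parallel trends, the ATEM equals each of three functionals of the observed data: the outcome regression (OR), inverse probability weighting (IPW), and doubly robust (DR) estimands.
The theorem holds even if the compression discards information that matters for the outcome.

We give a simpler proof of this theorem and of the accompanying DR property.
Let $M$ and $S$ indicate movers and stayers, let $r(X)$ be the odds of moving against staying given the covariates, and put $H = M - r(X)S$.
Write $\Delta Y$ for the observed outcome change, $U$ for the untreated change, and $\tau$ for the treatment effect.
For any regression adjustment $g(X)$, every unit satisfies
\begin{align*}
	H \big( \Delta Y - g(X) \big) = M \tau + H \big( U - g(X) \big).
\end{align*}
The contrast $H$ is orthogonal to all functions of $X$, which is the familiar reason why a wrong $g$ does no harm.
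Under parallel trends, $U$ enters the mean of the last term only through a function of $X$, so it disappears together with $g$.
What remains is $\bE[M\tau]$, the numerator of the ATEM.
The other claims follow because the stayers' regression residual has conditional mean zero.

\bigskip

The OR and IPW approaches to DiD originate in \citet{heckman} and \citet{abadie}, and $H$ is Abadie's weight.
The normalized DR estimand is due to \citet{santanna} and was carried over to staggered designs by \citet{callaway}.
Double robustness itself grows out of \citet{rrz}.

The earlier proofs known to us have two stages.
The first recovers the treatment effect, or equivalently the treated units' counterfactual trend, at each value of $X$.
It then averages over the covariate distribution of the treated to identify one estimand.
The second stage connects the remaining estimands to that one.
\citet{yanagi}, following \citet{callaway}, uses two lemmas to reach the OR estimand, a change of measure to pass to IPW, another calculation to pass to DR, and a separate proof for the DR property.
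When the propensity score is correct, \citet{santanna} split off the IPW estimand, for which the first stage is supplied by \citet{abadie}; a correct regression is a separate case.

The shortest existing route that we know starts with the first stage for the OR estimand, as in \citet[Appendix A.1]{bach} or \citet[Proposition A.4]{wang}.
It then applies the two moment equations behind the mixed bias property of \citet{rotnitzky}.
We use the same two moment equations, but only the second stage survives: parallel trends becomes one substitution inside a calculation that this stage has to make anyway.
We identify no conditional effect, never show that the stayers' regression equals the movers' counterfactual trend, and never integrate over the movers' covariate distribution.

Another related idea comes from g-estimation, which fits models for conditional effects by making a propensity score residual orthogonal to the treatment-free outcome (\citealp{rmn}) or to its trend (\citealp{shahn}).
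Our cancellation is of the same kind.
Thus the ingredients are known, and the earlier proofs are also elementary.
Our contribution is to apply the cancellation directly to the DR estimand, which removes one of the two stages.

\bigskip

Section \ref{sec:setup} describes the model.
Section \ref{sec:identification} states Theorems 3.1--3.3 of \citet{yanagi} under their original numbers, and Section \ref{sec:testable} states his pre-trends result, which follows from the same argument.
We do not revisit his asymptotic theory.
Appendix \ref{sec:proof} gives the proofs, with the main one in Appendix \ref{subsec:main}.
Appendix \ref{sec:additional} isolates the part of parallel trends that is used.

\section{Setup and Effective Treatment} \label{sec:setup}

All statements concern a single population distribution, so we omit the unit index.
A unit has covariates $X$, outcomes $Y_1, \dots, Y_T$, and a treatment path $\bm{D} = (D_1, \dots, D_T) \in \mathcal{D}^T$.
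The set $\mathcal{D}$ is any subset of a Euclidean space containing $0$, which stands for no treatment.
Each path $\bm{d}$ has a potential outcome $Y_t(\bm{d})$, and we observe $Y_t = Y_t(\bm{D})$.

An \textit{effective treatment function} for period $t$ is a map $E_t$ on $\mathcal{D}^T$ with range $\mathcal{E}_t$.
Units with $E_t(\bm{D}) = 0$ form the comparison group of that period.
All maps are taken to be measurable.

\begin{example}[Three specifications] \label{ex:specifications}
	The \textit{once} specification is $E_t(\bm{d}) = \bm{1}\{ d_u \neq 0 \text{ for some } u \le t \}$.
	The \textit{event} specification records the first such $u$, with value $0$ if there is none.
	The \textit{number} specification counts such $u$.
\end{example}

\begin{definition} \label{def:true}
	An effective treatment function for period $t$ is \textit{correct} if, for every unit, $Y_t(\bm{d})$ depends on $\bm{d}$ only through the value of that function.
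	A correct function $E_t^*$, with range $\mathcal{E}_t^*$, is \textit{true} if each correct $E_t$ admits a surjection $c_t: \mathcal{E}_t \to \mathcal{E}_t^*$ with $E_t^* = c_t \circ E_t$.
\end{definition}

From now on $E_t^*$ is the true function and $E_t$ is the researcher's choice, which need not be correct.
Let $Y_t^*(e)$ be the common value of $Y_t(\bm{d})$ over the paths with $E_t^*(\bm{d}) = e$.
Then
\begin{align} \label{eq:observed}
	Y_t = Y_t^* \big( E_t^*(\bm{D}) \big).
\end{align}

\section{Identification Analysis} \label{sec:identification}

The chosen and true specifications are linked only through their comparison groups.

\begin{assumption}[Effective treatment] \label{as:effective}
	In every period $u$, the set $\mathcal{E}_u$ is finite, and each path with $E_u(\bm{d}) = 0$ also has $E_u^*(\bm{d}) = 0$.
\end{assumption}

\subsection{Target parameter and its interpretation}

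Fix any periods $s < t$ and any nonzero $e \in \mathcal{E}_t$; we suppress $(t, s, e)$ in the notation.
Movers and stayers are indicated by
\begin{align*}
	M \coloneqq \bm{1}\{ E_s(\bm{D}) = 0, \; E_t(\bm{D}) = e \},
	\qquad
	S \coloneqq \bm{1}\{ E_s(\bm{D}) = 0, \; E_t(\bm{D}) = 0 \},
\end{align*}
so that $MS = 0$.
With $\tau \coloneqq Y_t - Y_t^*(0)$, the target is
\begin{align*}
	\ATEM \coloneqq \bE[ \tau \mid M = 1 ] = \bE[ M \tau ] / \bE[M].
\end{align*}
As this definition requires, we take $\bE[M] > 0$ and $M\tau$ integrable.
The following statement explains what the target measures.

\begin{theorem} \label{thm:interpretation}
	Let $M_k^* \coloneqq \bm{1}\{ E_s^*(\bm{D}) = 0, \; E_t^*(\bm{D}) = k \}$ and $\tau(k) \coloneqq Y_t^*(k) - Y_t^*(0)$ for $k \in \mathcal{E}_t^*$.
	Assumption \ref{as:effective} implies the following.
	\begin{enumerate}[(i)]
		\item If the chosen specification is the true one, that is, $(E_s, E_t) = (E_s^*, E_t^*)$, then $\ATEM = \bE[ \tau(e) \mid M_e^* = 1 ]$.
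		\item If $E_t$ is correct, then $\ATEM = \bE[ \tau(c_t(e)) \mid M = 1 ]$, with $c_t$ as in Definition \ref{def:true}.
		\item If $E_t^*$ is discrete, then, whether or not $E_t$ is correct,
		\begin{align*}
			\ATEM = \sum_{k \in \mathcal{E}_t^*} \bE[ \tau(k) \mid M_k^* = 1, M = 1 ] \, \bP( M_k^* = 1 \mid M = 1 ),
		\end{align*}
		where terms of probability zero are omitted.
	\end{enumerate}
\end{theorem}

\subsection{Identification and double robustness}

Write $\Delta Y \coloneqq Y_t - Y_s$.
The generalized propensity score (GPS), its odds, and the stayers' regression are
\begin{align*}
	p(X) \coloneqq \bE[ M \mid M + S = 1, X ],
	\quad
	r(X) \coloneqq \frac{p(X)}{1 - p(X)},
	\quad
	m(X) \coloneqq \bE[ \Delta Y \mid S = 1, X ].
\end{align*}
Relations between conditional expectations are understood to hold almost surely.

\begin{assumption}[Overlap] \label{as:overlap}
	Both $\bE[S \mid X]$ and $p(X)$ lie in $[\varepsilon, 1 - \varepsilon]$ for some $\varepsilon > 0$.
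\end{assumption}

\begin{assumption}[Parallel trends] \label{as:parallel}
	In every period $u \ge 2$, the untreated increment satisfies
	\begin{align*}
		\bE[ Y_u^*(0) - Y_{u-1}^*(0) \mid \bm{D}, X ] = \bE[ Y_u^*(0) - Y_{u-1}^*(0) \mid X ].
	\end{align*}
\end{assumption}

The increments are taken to be integrable, so that these conditional means exist.

For working odds $a(X)$ and a working regression $g(X)$, set
\begin{align} \label{eq:theta}
	\theta(a, g)
	\coloneqq \bE \left[ \left( \frac{M}{\bE[M]} - \frac{a(X) S}{\bE[a(X) S]} \right) \big( \Delta Y - g(X) \big) \right].
\end{align}
We say that $\theta(a, g)$ \textit{exists} if the expectations in \eqref{eq:theta} are finite and $\bE[a(X)S] \neq 0$.
In this notation, the three estimands of \citet{yanagi} are
\begin{align*}
	\ATEM^{\mathrm{OR}} \coloneqq \frac{\bE[ M (\Delta Y - m(X)) ]}{\bE[M]},
	\quad
	\ATEM^{\mathrm{IPW}} \coloneqq \theta(r, 0),
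	\quad
	\ATEM^{\mathrm{DR}} \coloneqq \theta(r, m).
\end{align*}
The main theorem equates them with the target.

\begin{theorem} \label{thm:main}
	Under Assumptions \ref{as:effective}--\ref{as:parallel}, the three estimands exist and
	\begin{align*}
		\ATEM = \ATEM^{\mathrm{OR}} = \ATEM^{\mathrm{IPW}} = \ATEM^{\mathrm{DR}}.
	\end{align*}
\end{theorem}

The DR property allows either argument of $\theta(r, m)$ to be replaced.

\begin{theorem} \label{thm:DR}
	Under Assumptions \ref{as:effective}--\ref{as:parallel}:
	\begin{enumerate}[(i)]
		\item $\theta(a, m) = \ATEM$ for every $a$ such that $\theta(a, m)$ exists;
		\item $\theta(r, g) = \ATEM$ for every $g$ such that $\theta(r, g)$ exists.
	\end{enumerate}
\end{theorem}

We prove part (ii) first, directly from the assumptions.
Part (i) and Theorem \ref{thm:main} then follow because the two families $\theta(a, m)$ and $\theta(r, g)$ share the member $\theta(r, m)$.

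\begin{remark}[Parametric working models]
	\citet{yanagi} states Theorem \ref{thm:DR} for models $p(X; \pi)$ and $m(X; \gamma)$.
	His estimand is \eqref{eq:theta} with $a(X) = p(X; \pi) / (1 - p(X; \pi))$ and $g(X) = m(X; \gamma)$.
	If $m(X; \gamma^*) = m(X)$, part (i) covers every $\pi$ at which the estimand is defined.
	If $p(X; \pi^*) = p(X)$, part (ii) covers every such $\gamma$.
\end{remark}

\section{Testable Implication: Pre-trends} \label{sec:testable}

One further condition makes movers and stayers comparison units in all periods up to $s$.

\begin{assumption}[Nested comparison groups] \label{as:nested}
	In every period $u \ge 2$, a unit with $E_u(\bm{D}) = 0$ also has $E_{u-1}(\bm{D}) = 0$.
\end{assumption}

For $2 \le q \le s$, let $\ATEM_q \coloneqq \bE[ Y_q - Y_q^*(0) \mid M = 1 ]$.
Define $\ATEM_q^{\mathrm{DR}}$ like $\ATEM^{\mathrm{DR}}$, keeping $M$, $S$, and $r$, but using $Y_q - Y_{q-1}$ for $\Delta Y$ both in \eqref{eq:theta} and in the definition of $m$.
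The next result is Theorem 5.1 of \citet{yanagi}.

\begin{theorem} \label{thm:testable}
	Under Assumptions \ref{as:effective}--\ref{as:parallel} and \ref{as:nested}, $\ATEM_q = \ATEM_q^{\mathrm{DR}} = 0$ whenever $2 \le q \le s$.
\end{theorem}

\appendix

\section{Proofs} \label{sec:proof}

The only tool is the law of iterated expectations: $\bE[AZ] = \bE[ A \, \bE[Z \mid W] ]$ whenever $A$ is a function of $W$ and both $Z$ and $AZ$ are integrable.

\subsection{Proof of Theorem \ref{thm:interpretation}}

By \eqref{eq:observed}, $\tau = \tau(E_t^*(\bm{D}))$.
In case (i), $M = M_e^*$ and movers have $E_t^*(\bm{D}) = e$.
In case (ii), movers have $E_t^*(\bm{D}) = c_t(e)$.
In case (iii), movers have $E_s^*(\bm{D}) = 0$ by Assumption \ref{as:effective}, so the events $\{ M_k^* = 1 \}$ partition the movers, with $\tau = \tau(k)$ on the cell indexed by $k$.
Taking the mean given $M = 1$ yields each formula.
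\qed

\subsection{Proof of Theorems \ref{thm:main} and \ref{thm:DR}} \label{subsec:main}

Put $H \coloneqq M - r(X) S$ and $U \coloneqq Y_t^*(0) - Y_s^*(0)$.
Since $(M + S)(M - p(X)) = (1 - p(X)) H$ and $p(X) < 1$, the definitions of $p$ and $m$ say that
\begin{align} \label{eq:moments}
	\bE[ H \mid X ] = 0,
	\qquad
	\bE[ S (\Delta Y - m(X)) \mid X ] = 0.
\end{align}

\paragraph{The correct GPS.}
By Assumption \ref{as:effective} and \eqref{eq:observed}, movers and stayers have $Y_s = Y_s^*(0)$, hence $\Delta Y = \tau + U$, and stayers have $\tau = 0$.
All other units have $H = M = 0$.
Therefore
\begin{align} \label{eq:split}
	H \big( \Delta Y - g(X) \big) = M \tau + H \big( U - g(X) \big).
\end{align}
Summing Assumption \ref{as:parallel} over $u = s + 1, \dots, t$ gives $\bE[U \mid \bm{D}, X] = \bE[U \mid X]$.
As $H$ is a function of $(\bm{D}, X)$ and $\bE[H \mid X] = 0$,
\begin{align} \label{eq:cancel}
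	\bE \big[ H \big( U - g(X) \big) \big]
	= \bE \big[ H \big( \bE[U \mid X] - g(X) \big) \big]
	= 0.
\end{align}
Also, $\bE[H] = 0$ means that the two denominators in $\theta(r, g)$ are equal.
Thus
\begin{align} \label{eq:GPS}
	\theta(r, g)
	= \frac{\bE[ H (\Delta Y - g(X)) ]}{\bE[M]}
	= \frac{\bE[ M \tau ]}{\bE[M]}
	= \ATEM.
\end{align}
This is Theorem \ref{thm:DR}(ii).
The choices $g = 0$ and $g = m$ give the IPW and DR equalities.

\paragraph{The correct regression.}
By the second equation in \eqref{eq:moments}, the stayers' term in $\theta(a, m)$ is zero for every $a$.
Hence $\theta(a, m) = \ATEM^{\mathrm{OR}}$.
Taking $a = r$ and using \eqref{eq:GPS} shows that this common value is the ATEM.
This gives the OR equality and Theorem \ref{thm:DR}(i).

\paragraph{Integrability.}
Assumption \ref{as:overlap} makes $r$ and $H$ bounded.
Since $M\tau$ and $U$ are integrable, \eqref{eq:split} shows that $\theta(r, g)$ exists exactly when $H g(X)$ is integrable, and then all the expectations in \eqref{eq:cancel} are finite.
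From $S \Delta Y = S U$ we get $|m(X)| \le \bE[ \, |U| \mid X ] / \varepsilon$.
So $m(X)$ is integrable, as is $M \Delta Y = M\tau + MU$, and the three estimands exist.
Finally, the movers' term in $\theta(a, m)$ is integrable, so the stayers' term is integrable whenever $\theta(a, m)$ exists.
\qed

\subsection{Proof of Theorem \ref{thm:testable}}

By Assumptions \ref{as:effective} and \ref{as:nested}, movers and stayers have $Y_u = Y_u^*(0)$ for all $u \le s$.
Hence $\ATEM_q = 0$, and \eqref{eq:split} holds with $(\Delta Y, \tau, U)$ replaced by $(Y_q - Y_{q-1}, \; 0, \; Y_q^*(0) - Y_{q-1}^*(0))$.
Assumption \ref{as:parallel} at $u = q$ gives \eqref{eq:cancel} for this $U$.
Then \eqref{eq:GPS}, with $g$ equal to the stayers' regression for $Y_q - Y_{q-1}$, reads $\ATEM_q^{\mathrm{DR}} = 0$.
\qed

\section{Additional Results} \label{sec:additional}

Parallel trends enters Appendix \ref{subsec:main} only in the first equality of \eqref{eq:cancel}.
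Drop it, keeping Assumptions \ref{as:effective} and \ref{as:overlap} and the integrability of $U$.
The left side of \eqref{eq:cancel} is then $\bE[HU]$, and the remaining steps give
\begin{align*}
	\theta(r, g) = \theta(a, m) = \ATEM^{\mathrm{OR}} = \ATEM + \frac{\bE[HU]}{\bE[M]}.
\end{align*}
The conclusions of Theorems \ref{thm:main} and \ref{thm:DR} therefore hold if and only if $\bE[HU] = 0$.
For two-period designs, \citet[Section 3.1]{wang} express the same bias as the average conditional gap in untreated trends among the treated.

This single moment condition is all that our proof draws from parallel trends.
It is strictly weaker than the conditional DiD formula
\begin{align} \label{eq:conditional}
	\bE[ \tau \mid M = 1, X ] = \bE[ \Delta Y \mid M = 1, X ] - \bE[ \Delta Y \mid S = 1, X ],
\end{align}
which is Lemma B.2 of \citet{yanagi} and the starting point of the two-stage proofs.

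\begin{example}[Identification without the conditional formula]
	Take $T = 2$, $(t, s, e) = (2, 1, 1)$, and the once specification of Example \ref{ex:specifications}.
	Let $X$ be uniform on $\{ -1, 1 \}$, and let $B$ be an independent unit characteristic, uniform on $\{ 0, 1 \}$.
	Set $\bm{D} = (0, B)$, and let $Y_1(\bm{d}) = 0$ and $Y_2(\bm{d}) = XB$ for every path $\bm{d}$.
	Then $\tau = 0$, $M = B$, $S = 1 - B$, and $r = 1$.
	We have $\bE[HU] = \bE[XB] = 0$, so all three estimands equal the ATEM.
	Yet the left side of \eqref{eq:conditional} is $0$ and its right side is $X$, so that formula fails at both covariate values.
\end{example}

\end{document}
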